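# Closeness-of-influence Testing with an Unknown Feature Distribution: A Sharp Threshold and the Exact Loss of Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Two features have close influence on a response if swapping them barely changes the conditional law $\mathcal L(Y|X)$. The model-free test of Mehrabi and Rossi (2023) needs a bound on the distance $\tau_X$ by which the swap moves the feature distribution, and adds that bound to its rejection threshold. We determine when this penalty is necessary, for $n$ samples of $d$ Gaussian features with unknown mean and covariance. If $n\le d-2$, no test can detect every difference of influence of size $\tau_X$, even when it is told $\tau_X$. If $n\ge d+2$, we give a test that needs no information on the Gaussian parameters and controls the type I error in finite samples, for every conditional law. With a suitable score it detects any fixed excess over the tolerance once $n\ge(1+\varepsilon)d$. For regression alternatives with $d/n\to\kappa\in(0,1)$, we find the exact minimax power and attain it. It equals the optimal power under a known feature distribution after one substitution: a population $R^2$ is replaced by its in-sample value $R^2+\kappa(1-R^2)$.

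## 1. Introduction

Suppose we observe $n$ i.i.d. copies of a feature vector $X\in\mathbb R^d$ and a response $Y\in\mathbb R$. Mehrabi and Rossi (2023) compare the influence of features $i$ and $j$ through $\Delta$, the average total variation distance between the conditional laws of $Y$ before and after the two features are swapped. They test $\Delta\le\tau$ with no assumption on $\mathcal L(Y|X)$. The swap also moves the law of $X$, by a total variation distance $\tau_X$, and their test must be supplied with a bound on it. For Gaussian features they compute such a bound from the true mean and covariance. This raises the following question:

> *(\*) If neither the conditional law nor the parameters of the feature distribution are known, can closeness of influence still be tested, and how much power is lost?*

We answer (\*) for Gaussian features. The answer changes at $n=d$. Below this threshold, a penalty of order $\tau_X$ is unavoidable. Above it, the penalty can be removed, although the feature distribution cannot be consistently estimated when $d$ is proportional to $n$. What remains is a loss of efficiency, which we compute exactly.

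### 1.1 Motivation Behind Question (\*)

Outside designed experiments, $\tau_X$ is rarely zero, and it does not shrink as data accumulate. The test of Mehrabi and Rossi never rejects when $\tau+\tau_X\ge1/2$. By Proposition 2.1, this happens as soon as $X_i+X_j$ and the other features explain half of the variance of $X_i-X_j$.

The usual way to remove unknown feature parameters is to resample conditionally on a sufficient statistic. That method degenerates here. Under the null with $\tau=0$, only the *order* of $X_i$ and $X_j$ within each observation may be resampled. Given the unordered pairs, the sample mean alone almost surely determines all $n$ orders. We therefore use only the conditional law of a *single* observation given the sufficient statistic, and we control the dependence between observations separately.

### 1.2 Related Work

The hypothesis $\Delta=0$ is a conditional independence statement, and such statements cannot be tested without assumptions (Shah and Peters, 2020). Model-X methods assume the feature law to be known or well approximated (Candès et al., 2018; Berrett et al., 2020). Chiu et al. (2024) give randomization tests for conditional group symmetry. These are exact when the law of $X$ on each orbit is known.

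The closest idea to ours is that of Huang and Janson (2020), who condition on the Gaussian sufficient statistic to build exact knockoffs when $n>2d$. Their null allows a whole feature to be resampled, so the degeneracy above does not arise. Barber and Janson (2022) handle such degeneracies by approximate conditioning, and obtain approximate validity when the parameter can be estimated well. Niu et al. (2022) prove optimality results for conditional independence tests with consistently estimated nuisance functions. Chen et al. (2024) obtain root-$n$ estimates of functionals of generalized linear models when $d$ is proportional to $n$. We know of no earlier finite-sample test that removes $\tau_X$ for unknown Gaussian features, and of no earlier power envelope for this problem.

Several of our tools are borrowed.

- The density (2) is the unbiased density estimator of Ghurye and Olkin (1969). Our use of it is in the spirit of the conditional scores of Stefanski and Carroll (1987), and the weight $\omega_*$ is, up to a factor, the rule of Barker (1965).
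- Our tail bounds rest on a Brascamp–Lieb inequality of Barthe et al. (2011), which extends Carlen et al. (2004).
- Goldstein et al. (2017) prove a law of large numbers for random orthonormal bases. Lemma A.2(b) is its analogue for a simplex, and Lemma A.2(c) adds a central limit theorem.
- Our least favorable prior adapts the triangular-group method of Giri and Kiefer (1964). Theorem 3.3(b) hides a rank-one covariance perturbation, as in Onatski et al. (2013).

Three points delimit our scope.

1. *(Features)* The features are Gaussian, except in Section 2.2.
2. *(Score function)* As in Mehrabi and Rossi (2023), the score is fixed in advance. It affects power but never validity.
3. *(Worst case)* The minimax bounds range over all covariance matrices, including ill-conditioned ones.

### 1.3 Summary of contributions and organization

- Section 2 constructs the test and shows that it controls the type I error for every $n\ge d+2$.
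- Section 3 proves consistency above the threshold, the exact minimax power in regression, and impossibility below the threshold.

All proofs are in Appendix A.

### 1.4 Notation

We write $x'$ for $x$ with coordinates $i$ and $j$ swapped, and call $f$ *symmetric* if $f(x')=f(x)$. The law of $Y$ given $X=x$ is $p_x$. The variable $Z$ is standard normal with cdf $\Phi$. The level is $\alpha\in(0,1/2]$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Problem Formulation

Let $X\sim\mathsf N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown. Put $\delta(x)=d_{\mathsf{TV}}(p_x,p_{x'})$ and $\Delta=\mathbb E\,\delta(X)$. We test
$$\mathcal H_0:\Delta\le\tau\qquad\text{against}\qquad\mathcal H_A:\Delta>\tau.\tag{1}$$
It is convenient to use the coordinates
$$D=X_i-X_j,\qquad W=\big(X_i+X_j,\ (X_k)_{k\ne i,j}\big).$$
The swap fixes $W$ and changes the sign of $D$. Let $M=\mathbb E[D|W]$ and $s^2=\operatorname{Var}(D|W)$. Let $\rho_X=\operatorname{Var}M/\operatorname{Var}D$, the population $R^2$ of $D$ on $W$.

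**Proposition 2.1.** *The distance $\tau_X=d_{\mathsf{TV}}(\mathcal L(X),\mathcal L(X'))$ equals $\mathbb E[2\Phi(|M|/s)-1]$. It is at least $\frac2\pi\arcsin\sqrt{\rho_X}$, with equality if $\mu_i=\mu_j$.*

### 2.1 Testing without the feature parameters

**Test statistic.** Assume $n\ge d+2$. Let $\bar X$ be the sample mean, $S=\sum_m(X^{(m)}-\bar X)(X^{(m)}-\bar X)^{\mathsf T}$, and $\mathcal S=(\bar X,S)$. Whatever $\mu$ and $\Sigma$ are, each $X^{(m)}$ has, given $\mathcal S$, the density
$$\hat p(x)\ \propto\ \Big(1-\tfrac n{n-1}(x-\bar X)^{\mathsf T}S^{-1}(x-\bar X)\Big)^{(n-d-3)/2},\tag{2}$$
which is zero where the bracket is not positive. We use $\hat p$ to balance each observation against its swap.

The ratios we need come from one least squares fit. Regress $(D_m)$ on $(W_m)$ with an intercept. Let $V_m$ be the fitted values, $h_m$ the leverages and $\mathrm{RSS}$ the residual sum of squares. Block inversion of $S$ gives, as a function of $t$,
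$$\hat p(W_m,t)\ \propto\ \big(1-h_m-(t-V_m)^2/\mathrm{RSS}\big)^{(n-d-3)/2}.\tag{3}$$

A *score* is a function $T$ with values in $[-1,1]$ and $T(x',y)=-T(x,y)$. Any real function $T_0$ yields the score $\operatorname{sign}(T_0(x,y)-T_0(x',y))$.

A *weight function with bound $B\ge1$* is a measurable $\omega:[0,\infty)\to[0,B]$ with $\omega(0)=0$ and $\omega(R)=R\,\omega(1/R)\le(1+R)/2$ for $R>0$. We use two of them:
$$\omega_B(R)=\min\Big\{\frac{1+R}2,\,B,\,BR\Big\},\qquad\omega_*(R)=\frac{2R}{1+R}\quad(\text{bound }2).$$

> **Algorithm 1.** Test statistic for (1)
>
> **Input:** $n\ge d+2$ data points, features $i,j$, a score $T$ and a weight function $\omega$.
>
> 1. Compute $R_m=\hat p(W_m,-D_m)/\hat p(W_m,D_m)$ from (3).
> 2. Set $\psi_m=\omega(R_m)\,T(X^{(m)},Y^{(m)})$.
>
> **Output:** $U_n=\frac1n\sum_m\psi_m$ and $\hat\sigma_n^2=\frac1n\sum_m\psi_m^2$.

**Decision rule.** For any tolerance $\tau$ we use
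$$\Psi_n=\mathbb I\Big(U_n\ge\tau+B\sqrt{8\log(1/\alpha)/n}\Big).\tag{4}$$
For $\tau=0$ we also use the studentized rule
$$\Psi_n^*=\mathbb I\Big(\sqrt n\,U_n\ge\tilde z_n\hat\sigma_n+(1+\tilde z_n)Bn^{-1/10}\Big),\qquad1-\Phi(\tilde z_n)=\alpha-C_0n^{-1/6}.\tag{5}$$
Rule (5) never rejects if $\alpha\le C_0n^{-1/6}$.

**Size of the test.** Neither rule involves $\tau_X$.

**Theorem 2.2.** *Let $n\ge d+2$. For every $\mu$, $\Sigma$, score and weight function, and every conditional law satisfying $\mathcal H_0$, rule (4) rejects with probability at most $\alpha$. There is an absolute constant $C_0$ for which the same holds for rule (5) when $\tau=0$.*

We do not compute $C_0$. Rule (4) is fully explicit. The purpose of rule (5) is to show that finite-sample validity costs no asymptotic power.

### 2.2 Relaxing the Gaussian assumption

For $\tau=0$, only the contrast $D$ has to be modeled.

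**Proposition 2.3.** *Let $n\ge d+2$, and let $W$ have any law for which the regression design almost surely has full rank. Suppose that $D|W$ is normal with an affine mean and a constant positive variance, both unknown. If $\Delta=0$, then*
$$\mathbb P\Big(\sum_{m:\,h_m<1}(1-h_m)\psi_m\ge2B\sqrt{(n-d)\log(1/\alpha)}\Big)\le\alpha.$$

## 3. Power Analysis

The part of $\Delta$ that a score $T$ captures is
$$\Delta_T=\mathbb E\,a(X),\qquad a(x)=\tfrac12\int T(x,y)\,(p_x-p_{x'})(\mathrm dy).$$
We have $|a|\le\delta$, and $\Delta_T=\Delta$ when $T(x,\cdot)$ is the sign of $p_x-p_{x'}$. In the next theorem, all ingredients except $\alpha$ may vary with $n$.

**Theorem 3.1.** *Suppose that $\limsup d/n<1$, $\limsup\tau_X<1$ and $\liminf(\Delta_T-\tau)>0$. Then rule (4), with weight $\omega_B$ and $B=n^{1/4}$, has power tending to one.*

**Linear regression setup.** Take $\tau=0$ and consider the alternatives
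$$Y=f_n(X)+\ell(D)/\sqrt n+\varepsilon,\qquad\varepsilon\sim\mathsf N(0,1)\text{ independent of }X.\tag{6}$$
Here $f_n$ is symmetric, and $\ell\not\equiv0$ is odd and Lipschitz. The linear model with coefficients $\theta_i-\theta_j=2h/\sqrt n$ is the case $\ell(t)=ht$.

Fix $\kappa,\rho\in(0,1)$ and dimensions with $d/n\to\kappa$. Call a sequence of centered Gaussian feature laws *admissible* if $\operatorname{Var}D\to1$ and $\rho_X\to\rho$. For $r\in(0,1)$, let $V_r\sim\mathsf N(0,r)$ and $D_r=V_r+\sqrt{1-r}\,Z$, with $Z$ independent of $V_r$. Define
$$J(r)=\mathbb E\Big[\ell(D_r)^2\operatorname{sech}^2\Big(\frac{D_rV_r}{1-r}\Big)\Big],\qquad\operatorname{pow}(r)=\Phi\big(\sqrt{J(r)}-z_\alpha\big).$$

**Theorem 3.2.** *Let $r=\rho+\kappa(1-\rho)$.*

*(a) Run rule (5) with weight $\omega_*$ and score $T=c_n(\ell(x_i-x_j))\,c_n(y-f_n(x))/\log^2n$, where $c_n$ clips to $[-\log n,\log n]$. Along every admissible sequence, its power against (6) tends to $\operatorname{pow}(r)$.*

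*(b) Consider any sequence of tests, possibly depending on $f_n$, $\ell$ and $\rho$. Suppose that its asymptotic level is at most $\alpha$ along all admissible sequences, for all sequences of conditional laws with $\Delta=0$. Then along some admissible sequence its power against (6) has limit superior at most $\operatorname{pow}(r)$.*

*(c) If the admissible sequence is known, the optimal limiting power is $\operatorname{pow}(\rho)$.*

The number $r$ is the limit of the unadjusted sample $R^2$ of $D$ on $W$. So the whole cost of not knowing the feature law is the overfitting of this one regression. By Proposition 2.1, knowing $\rho$ is the same as knowing the limit of $\tau_X$. Parts (a) and (b) show that this knowledge does not raise the minimax power.

**Binary classification.** Below the threshold the picture is different. For $t\in(0,1)$, let $\mathcal G_t$ be the set of centered Gaussian laws with $\operatorname{Var}D=1$ and $\tau_X=t$. For $\tau\in[0,1)$, consider a label $Y\in\{\pm1\}$ with
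$$\mathbb E[Y|X]=\tau\operatorname{sign}D+(1-\tau)\big(2\Phi(D\tan\tfrac{\pi t}2)-1\big).\tag{7}$$

**Theorem 3.3.** *Let $n\le d-2$.*

*(a) The label (7) has $\Delta=\tau+(1-\tau)t$ under every law in $\mathcal G_t$. If a test of (1) has level $\alpha$ over $\mathcal G_t$, then the infimum over $\mathcal G_t$ of its power against (7) is at most $\alpha$.*

*(b) Suppose that a test of (1) has level $\alpha$ over all Gaussian feature laws. Then at every Gaussian feature law and every conditional law, it accepts with probability at least*
$$(1-\alpha)^2\sqrt{\frac{d-n-2}{d-1}}.$$

The score $\operatorname{sign}(y(x_i-x_j))$ has $\Delta_T=\Delta$ for the label (7). Hence the minimax power against this label is $\alpha$ for $n\le d-2$, while Theorem 3.1 shows that it tends to one for $n\ge(1+\varepsilon)d$. Part (b) shows that, without side information, no alternative at all is consistently detectable when $n\le(1-\varepsilon)d$.

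## 4. Concluding Remarks

For Gaussian features with unknown parameters, a penalty of order $\tau_X$ is necessary when samples are fewer than features. It can be removed when they are more numerous by any fixed factor. In that regime a finite-sample valid test attains the minimax power in regression.

Three questions remain open. We have not determined the detection rate when $0<n-d=o(d)$. Theorem 3.2(a) uses $f_n$ in the score, and the optimal power when $f_n$ must be learned from the same sample may be smaller. Finally, a known bound on the condition number of $\Sigma$ may allow higher power.

## References

Barber, R. F. and Janson, L. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50, 2022.

Barker, A. A. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.* 18, 1965.

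Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, 2011. Numbering as in arXiv:0907.2858.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82, 2020.

Candès, E., Fan, Y., Janson, L. and Lv, J. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 2018.

Carlen, E. A., Lieb, E. H. and Loss, M. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14, 2004.

Chen, X., Liu, L. and Mukherjee, R. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

Chiu, K., Sharp, A. and Bloem-Reddy, B. Randomization tests for conditional group symmetry. arXiv:2412.14391, 2024.

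Ghurye, S. G. and Olkin, I. Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Statist.* 40, 1969.

Giri, N. and Kiefer, J. Local and asymptotic minimax properties of multivariate tests. *Ann. Math. Statist.* 35, 1964.

Goldstein, S., Lebowitz, J. L., Tumulka, R. and Zanghì, N. Any orthonormal basis in high dimension is uniformly distributed over the sphere. *Ann. Inst. H. Poincaré Probab. Statist.* 53, 2017.

Huang, D. and Janson, L. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48, 2020.

Mehrabi, M. and Rossi, R. A. A model-free closeness-of-influence test for features in supervised learning. *ICML*, 2023. arXiv:2306.11855.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. Reconciling model-X and doubly robust approaches to conditional independence testing. arXiv:2211.14698, 2022.

Onatski, A., Moreira, M. J. and Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.

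Paterson, A. L. T. *Amenability*. American Mathematical Society, 1988.

Shah, R. D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.

Stefanski, L. A. and Carroll, R. J. Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74, 1987.

## A. Proofs of Theorems and Technical Lemmas

### A.1 Technical lemmas

Let $v_1,\dots,v_n$ be the unit vertices of a centered regular simplex in $\mathbb R^{n-1}$, so that $\sum_m(1-\frac1n)v_mv_m^{\mathsf T}=I$. Let $O$ be a Haar orthogonal matrix, and put $\theta_m=Ov_m$.

**Lemma A.1.** *Let $S=\Lambda\Lambda^{\mathsf T}$ be the Cholesky factorization, and let $\Pi$ keep the first $d$ coordinates. Given $\mathcal S$, the sample $(X^{(m)})_m$ has the law of $(\bar X+\sqrt{1-1/n}\,\Lambda\Pi\theta_m)_m$. In particular, each $X^{(m)}$ has conditional density $\hat p$.*

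*Proof.* The matrix $N$ with rows $\sqrt{1-1/n}\,v_m^{\mathsf T}$ has orthonormal columns spanning $\mathbf1^\perp$. Hence the data matrix is $\mathbf X=\mathbf1\bar X^{\mathsf T}+N\mathbf Z$. Here $\mathbf Z=N^{\mathsf T}\mathbf X$ has i.i.d. $\mathsf N(0,\Sigma)$ rows, is independent of $\bar X$, and satisfies $\mathbf Z^{\mathsf T}\mathbf Z=S$.

The law of $\mathbf Z$ is invariant under orthogonal maps acting on the left. So $\mathbf Z\Lambda^{-\mathsf T}$ is a uniform orthonormal frame independent of $\mathcal S$, and it has the law of $(\Pi O)^{\mathsf T}$. Finally, $\Pi\theta_m$ has density proportional to $(1-\|z\|^2)^{(n-d-3)/2}$ on the unit ball. ∎

We may write $Y^{(m)}$ as a function of $X^{(m)}$ and an independent uniform variable $\zeta_m$. Given $\mathcal S$, the summands in Algorithm 1 then have the form treated in the next lemma. The lemma assumes no smoothness, since the conditional law is arbitrary.

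**Lemma A.2.** *Let $n\ge4$ and $\psi_m=\psi(\theta_m,\zeta_m)$. Here $\psi$ is a bounded Borel function, and the $\zeta_m$ are i.i.d. and independent of $O$.*

*(a) If $|\psi|\le B$, then $\mathbb E\exp\big(\lambda\sum_m(\psi_m-\mathbb E\psi_m)\big)\le\exp(3n\lambda^2B^2/2)$ for all real $\lambda$.*

*(b) For $m\le n$, we have $\operatorname{Var}\big(\sum_{l\le m}\psi_l\big)\le Cm\operatorname{Var}\psi_1$.*

*(c) Suppose that $|\psi|\le1$ and $\mathbb E\psi_1=0$. There is $\sigma^2\le\mathbb E\psi_1^2$ such that, for every $F$ whose first three derivatives are bounded by $L$,*
$$\Big|\mathbb EF\Big(n^{-1/2}\sum_m\psi_m\Big)-\mathbb EF(\sigma Z)\Big|\le CL\sqrt{\frac{\log n}n}.$$

*Proof.* (a) Proposition 9 of Barthe et al. (2011) gives the following. If unit vectors $u_m$ and positive numbers $c_m$ satisfy $\sum_mc_mu_mu_m^{\mathsf T}\preceq I$, then for all $f_m\ge0$,
$$\mathbb E\prod_mf_m(Ou_m)^{c_m/2}\le\prod_m\big(\mathbb Ef_m(Ou_m)\big)^{c_m/2}.\tag{8}$$
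They state it for the special orthogonal group. Applying it to each of the two cosets gives it for the orthogonal group.

Take $u_m=v_m$ and $c_m=1-1/n\ge2/3$. Then (8) yields $\mathbb E\prod_mf(\theta_m)\le\|f\|_3^n$ for $f\ge0$. Choose $f(\theta)=\mathbb E_\zeta e^{\lambda(\psi(\theta,\zeta)-\mathbb E\psi_1)}$. Jensen's inequality and Hoeffding's lemma give $\|f\|_3^3\le e^{9\lambda^2B^2/2}$, which proves (a).

(b) Consider a uniformly rotated regular simplex with $m\ge4$ vertices in $\mathbb R^{m-1}$. Let $K_mg(\theta)$ be the conditional mean of $g$ at one vertex, given that another vertex is $\theta$. By the Funk–Hecke theorem and Laplace's formula for Gegenbauer polynomials, $K_m$ acts on spherical harmonics of degree $k$ as multiplication by
$$\lambda_k=\mathbb E\big(t+\sqrt{-1}\sqrt{1-t^2}\,u\big)^k,\qquad t=-\frac1{m-1}.$$
Here $u$ is a coordinate of a uniform unit vector in $\mathbb R^{m-2}$. We have $\mathbb Eu^2=1/(m-2)$ and $\mathbb Eu^4\le3/(m-2)^2$. Therefore $\lambda_1=\lambda_2=-1/(m-1)$ and $|\lambda_3|\le C/m^2$. For $k\ge4$, we have $|\lambda_k|\le\mathbb E(t^2+u^2)^2\le C/m^2$.

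Taking $m=n$ gives $\operatorname{Cov}(\psi_1,\psi_2)\le Cn^{-2}\operatorname{Var}\psi_1$, and (b) follows.

(c) Put $A_m=I+(m-1)K_m$. For a mean-zero $g$, the sum of $g$ over the $m$ vertices has variance $m\langle g,A_mg\rangle$. Thus, on mean-zero functions,
$$0\preceq A_m\preceq(1+C/m)I.\tag{9}$$
For $m\le3$ the upper bound holds because $K_m$ is a contraction. Moreover, $A_n$ vanishes on degrees 1 and 2, and is at least $1-C/n$ on higher degrees.

*Removing the low degrees.* Let $g(\theta)=\mathbb E\psi(\theta,\zeta_1)$, and let $q$ be its projection on degrees 1 and 2. Then $\sum_mq(\theta_m)$ has mean and variance zero. So replacing $\psi$ and $g$ by $\tilde\psi=\psi-q$ and $\tilde g=g-q$ does not change the sum. Set
$$\sigma^2=\mathbb E\tilde\psi_1^2=\mathbb E\psi_1^2-\|q\|_2^2.$$
Gaussian hypercontractivity, applied to each homogeneous part of $q$, gives $\|q\|_4\le C\|q\|_2$. Hence $\mathbb E\tilde\psi_1^4\le C$.

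*Martingale approximation.* Let $\mathcal F_m$ be generated by $(\theta_l,\zeta_l)_{l>m}$. Given $\mathcal F_m$, the points $\theta_1,\dots,\theta_m$ form a uniformly rotated regular simplex in a subsphere. Let $g_m$ be the restriction of $\tilde g$ to this subsphere, minus its mean there. Norms of $g_m$ refer to the uniform measure on the subsphere, so $\mathbb E\|g_m\|_2^2\le\|\tilde g\|_2^2\le1$.

Reveal the vertices in the order $n,n-1,\dots,1$. The Doob martingale of $\sum_l\tilde g(\theta_l)$ has increments $A_mg_m(\theta_m)$. Therefore
$$\sum_m\mathbb E\|A_mg_m\|_2^2=n\langle\tilde g,A_n\tilde g\rangle\ge(n-C)\|\tilde g\|_2^2.$$
Put $\xi_m=\tilde\psi_m-\mathbb E[\tilde\psi_m|\mathcal F_m]$. Then
$$\sum_m(\tilde\psi_m-\xi_m)=\sum_m\big(\tilde g(\theta_m)-g_m(\theta_m)\big)=\sum_m(A_m-I)g_m(\theta_m),$$
and the last expression is a sum of martingale differences. By (9), $(A_m-I)^2\preceq(1+C/m)I-A_m^2$. It follows that
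$$\mathbb E\Big(\sum_m(\tilde\psi_m-\xi_m)\Big)^2\le\sum_m(1+C/m)\|\tilde g\|_2^2-(n-C)\|\tilde g\|_2^2\le C\log n.\tag{10}$$

*Normal approximation.* For $k=1,2$, exchangeability gives
$$\mathbb E[\tilde\psi_m^k\,|\,\mathcal F_m]=\mathbb E\Big[\frac1m\sum_{l\le m}\tilde\psi_l^k\,\Big|\,\mathcal F_m\Big].$$
By (b), this has variance at most $C/m$. Hence $\mathbb E\big|\mathbb E[\xi_m^2|\mathcal F_m]-\sigma^2\big|\le C/\sqrt m$.

Let $Z_l$ be independent standard normal variables. In the sum $\sum_{l\ge m}\xi_l+\sigma\sum_{l<m}Z_l$, replace $\xi_m$ by $\sigma Z_m$. By Taylor's formula, the expectation of $F(n^{-1/2}\,\cdot)$ changes by at most $CL(n^{-1}m^{-1/2}+n^{-3/2})$. These errors add up to at most $CL/\sqrt n$. Together with (10), this proves (c). ∎

**Lemma A.3.** *Suppose that $d/n\to\kappa\in[0,1)$, $\operatorname{Var}D\to1$, $\mathbb ED\to\mu_0$ and $\rho_X\to\rho\in[0,1)$. Put $r=\rho+\kappa(1-\rho)$. Let $V\sim\mathsf N(\mu_0,r)$ be independent of $Z$, and set*
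$$D_\infty=V+\sqrt{1-r}\,Z,\qquad R_\infty=\exp\big(-2D_\infty V/(1-r)\big).$$
*Then $\frac1n\sum_mF(D_m,R_m)\to\mathbb EF(D_\infty,R_\infty)$ in probability, for every bounded continuous $F$.*

*Proof.* Apply Lemma A.1 in the coordinates $(W,D)$. The last row of $\Lambda$ is $(e,\sqrt{\mathrm{RSS}})$, where $\|e\|^2+\mathrm{RSS}=\sum_m(D_m-\bar D)^2$. Since $\mathrm{RSS}\sim s^2\chi^2_{n-d}$, we have
$$(\bar D,\ \|e\|^2/n,\ \mathrm{RSS}/n)\to(\mu_0,\ r,\ 1-r)$$
in probability. Write $\sqrt{1-1/n}\,\Pi\theta_1=(\eta,\eta_d)$ with $\eta\in\mathbb R^{d-1}$. Then
$$V_1=\bar D+\langle e,\eta\rangle,\qquad D_1=V_1+\sqrt{\mathrm{RSS}}\,\eta_d,\qquad h_1=\tfrac1n+\|\eta\|^2.$$
Along any values of $\mathcal S$ with the limits above, $(V_1,D_1,h_1)$ therefore converges in law to $(V,D_\infty,\kappa)$. By (3),
$$\log R_1=-\frac{n-d}2\cdot\frac{4D_1V_1}{(1-h_1)\mathrm{RSS}}+o_P(1)=-\frac{2D_1V_1}{1-r}+o_P(1).$$
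So the conditional mean of the average given $\mathcal S$ converges in probability to the stated limit. Its conditional variance is $O(1/n)$ by Lemma A.2(b). ∎

### A.2 Proof of Proposition 2.1

The swap preserves $W$ and turns the conditional law $\mathsf N(M,s^2)$ of $D$ into $\mathsf N(-M,s^2)$. These two laws are at distance $2\Phi(|M|/s)-1=\mathbb E[\operatorname{sign}(DM)|W]$. If $\mathbb ED=0$, Sheppard's formula gives $\mathbb E\operatorname{sign}(DM)=\frac2\pi\arcsin\sqrt{\rho_X}$. A nonzero mean makes $|M|$ stochastically larger. ∎

### A.3 Proof of Theorem 2.2

Let $k(x)=\hat p(x)\,\omega(\hat p(x')/\hat p(x))$, with $k(x)=0$ where $\hat p(x)=0$. By the definition of a weight function, $k$ is symmetric and $k(x)\le(\hat p(x)+\hat p(x'))/2$. The functions $a$ and $\delta$ are also symmetric. Averaging over the change of variables $x\mapsto x'$ gives
$$\bar\psi:=\mathbb E[\psi_1|\mathcal S]=\int k(x)\int T(x,y)\,p_x(\mathrm dy)\,\mathrm dx=\int k\,a.\tag{11}$$
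In particular,
$$\bar\psi\le\int\hat p\,\delta=\mathbb E\Big[\frac1n\sum_m\delta(X^{(m)})\,\Big|\,\mathcal S\Big].$$

*Rule (4).* For $\lambda\ge0$, Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{\lambda n\bar\psi}\le e^{\lambda n\Delta+n\lambda^2/8}$. Combine this with Lemma A.2(a), applied conditionally on $\mathcal S$:
$$\mathbb Ee^{\lambda n(U_n-\Delta)}\le e^{n\lambda^2(3B^2/2+1/8)}\le e^{2n\lambda^2B^2}.$$
Hence $\mathbb P(U_n\ge\Delta+t)\le e^{-nt^2/(8B^2)}$ for $t\ge0$, which proves the claim.

*Rule (5).* If $\Delta=0$, then $a=0$ almost everywhere, so $\bar\psi=0$. Condition on $\mathcal S$, divide the $\psi_m$ by $B$, and take $\sigma$ from Lemma A.2(c). Put $\eta=n^{-1/10}$.

If $\hat\sigma_n<\sigma-\eta$, then $\hat\sigma_n^2$ is below its conditional mean by more than $\eta^2$. By Lemma A.2(b), this has probability at most $C/(n\eta^4)$.

Otherwise, rejection implies $\sqrt nU_n\ge\tilde z_n\sigma+\eta$. Choose $F$ rising from 0 at $\tilde z_n\sigma$ to 1 at $\tilde z_n\sigma+\eta$, with $L=C\eta^{-3}$. Lemma A.2(c) bounds the probability of this event by $1-\Phi(\tilde z_n)+Cn^{-1/5}\sqrt{\log n}$. The two error terms add up to at most $C_0n^{-1/6}$. ∎

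### A.4 Proof of Proposition 2.3

Condition on the design and on $\mathcal S$. The residual vector is uniform on the sphere of radius $\sqrt{\mathrm{RSS}}$ in the residual space $E$, which has dimension $n-d$. Write the projection of the $m$th coordinate vector on $E$ as $\sqrt{c_m}\,u_m$, where $c_m=1-h_m$ and $\|u_m\|=1$. Then $\sum_mc_mu_mu_m^{\mathsf T}=I_E$. We may represent
$$D_m=V_m+\sqrt{c_m\mathrm{RSS}}\,\langle e,Ou_m\rangle,$$
with $e$ a fixed unit vector of $E$ and $O$ Haar on $E$. So $D_m$ has density (3). The symmetrization in (11), applied in the single variable $D_m$, shows that $\psi_m$ has conditional mean zero. Jensen's inequality in $\zeta_m$, inequality (8) and Hoeffding's lemma now give
$$\mathbb Ee^{\lambda\sum_mc_m\psi_m}\le\prod_m\big(\mathbb Ee^{2\lambda\psi_m}\big)^{c_m/2}\le e^{(n-d)\lambda^2B^2}.$$
The Chernoff bound finishes the proof. ∎

### A.5 Proof of Theorem 3.1

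Rescale so that $\operatorname{Var}D=1$, which does not change the $R_m$. If $|\mathbb ED|\to\infty$ or $\rho_X\to1$ along a subsequence, then $|M|/s\to\infty$ in probability. Proposition 2.1 would then give $\tau_X\to1$. So every subsequence has a further subsequence to which Lemma A.3 applies, and we work along it.

We have $R_\infty>0$ and $\mathbb ER_\infty=1$. Hence $\mathbb E\,\omega_{B_0}(R_\infty)\uparrow1$ as $B_0\to\infty$. Since $\omega_B$ increases with $B$ and $\int k\le1$, Lemma A.3 gives $\mathbb E\int k=\mathbb E\,\omega_B(R_1)\to1$. By (11),
$$\Big|\bar\psi-\int\hat p\,a\Big|\le1-\int k=o_P(1).$$
Next,
$$\int\hat p\,a=\mathbb E\Big[\frac1n\sum_ma(X^{(m)})\,\Big|\,\mathcal S\Big]=\Delta_T+o_P(1).$$
Finally, $U_n-\bar\psi=O_P(B/\sqrt n)$ by Lemma A.2(b). Thus $U_n=\Delta_T+o_P(1)$, while the threshold in (4) is $\tau+o(1)$. ∎

### A.6 Proof of Theorem 3.2

Given $(|D_r|,V_r)$, the sign of $D_r$ is positive with probability $\pi_+=(1+e^{-2|D_r|V_r/(1-r)})^{-1}$. The limiting weight $w=\omega_*(R_\infty)$ equals $2(1-\pi_+)$ when the sign is positive and $2\pi_+$ when it is negative. So $w$ and $w^2$ both have conditional mean $4\pi_+(1-\pi_+)=\operatorname{sech}^2(D_rV_r/(1-r))$. Since $\ell$ is odd,
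$$J(r)=\mathbb E[w\,\ell(D_r)^2]=\mathbb E[w^2\ell(D_r)^2]=\mathbb E\operatorname{Var}\big(\ell(D_r)\,\big|\,|D_r|,V_r\big).\tag{12}$$

**Part (a).** Put $w_m=\omega_*(R_m)$. With probability tending to one no clipping occurs, and then
$$\sqrt n\,U_n\log^2n=\frac1{\sqrt n}\sum_mw_m\ell(D_m)\varepsilon_m+\frac1n\sum_mw_m\ell(D_m)^2.$$
Given the features, the right side is normal. Its mean and variance both tend to $J(r)$ in probability, by Lemma A.3, identity (12) and the uniform integrability of $\ell(D)^2$. Likewise $\hat\sigma_n^2\log^4n\to J(r)$. Since $\tilde z_n\to z_\alpha$ and $n^{-1/10}\log^2n\to0$, the power tends to $\operatorname{pow}(r)$.

**Part (b).** We construct a prior on feature laws under which the sample carries, in the limit, no more information on $M_m$ than its fitted value does.

*Step 1: the prior.* Put $p=d-1$, $s^2=1-\rho$ and $c=\rho n/p$. Let $b\in\mathbb R^p$ have independent entries $b_k\sim\mathsf N(0,\beta_k)$, where
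$$\beta_k=\frac{c(n-p)}{(n-k)(n-k+1)}\asymp\frac1n.$$
The sums telescope:
$$(n-k+1)\beta_k+\sum_{l>k}\beta_l=c,\qquad\sum_k\beta_k=\rho.\tag{13}$$
Let $A$ be an independent random upper triangular matrix with positive diagonal, whose law is chosen in Step 2. Given $(A,b)$, the features are
$$W=A^{\mathsf T}G,\qquad D=b^{\mathsf T}G+sZ,\qquad G\sim\mathsf N(0,I_p).$$
Thus $M=b^{\mathsf T}G$. The event $\big|\|b\|^2-\rho\big|\le n^{-1/4}$ has prior probability tending to one, and any sequence of laws chosen from these events is admissible.

Fix a bounded continuous $g:\mathbb R^2\to\mathbb R$. Since $M$ is a function of $W$, the response
$$Y=f_n(X)+g(|D|,M)/\sqrt n+\varepsilon\tag{14}$$
has $\Delta=0$. The prior-averaged rejection probability under (14) is therefore at most $\alpha+o(1)$. It suffices to bound the prior-averaged power under (6).

*Step 2: eliminating $A$.* Write the $n\times p$ sample matrix of $G$ as $Q\Gamma$ by Gram–Schmidt. By Bartlett's decomposition, $Q$ is a uniform frame independent of $\Gamma$. The entries of $\Gamma$ are independent, with $\Gamma_{kk}^2\sim\chi^2_{n-k+1}$ and $\Gamma_{kl}\sim\mathsf N(0,1)$ for $l>k$.

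Let $\widetilde{\mathbf Y}=(Y^{(m)}-f_n(X^{(m)}))_m$. The data are a function of $(Q,\Gamma A,\mathbf D,\widetilde{\mathbf Y})$. Under both (6) and (14), $A$ is independent of $(Q,\Gamma,\mathbf D,\widetilde{\mathbf Y})$.

The triangular group is solvable, hence amenable. It therefore has Reiter's property (Paterson, 1988): there are probability measures on it that move by arbitrarily little in total variation under all left translations in a given compact set. So we can choose the law $\lambda$ of $A$ with $\mathbb E\,d_{\mathsf{TV}}(\Gamma\lambda,\lambda)\le1/n$. At a cost of $1/n$, we may replace $\Gamma A$ by $A$. The test then becomes a randomized function of $\widetilde{\mathbf Y}$ and $\mathcal O=(Q,\mathbf D)$.

*Step 3: comparison with a Gaussian prior.* We have $\mathbf M=Qu$ with $u=\Gamma b$, and $\mathbf D=\mathbf M+s\mathbf Z$. Given $\Gamma_{kk}$ and $(b_l,u_l)_{l>k}$, the coordinate $u_k$ is centered normal with variance
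$$\nu_k=\Gamma_{kk}^2\beta_k+\sum_{l>k}b_l^2.$$
By (13), $\mathbb E\nu_k=c$. Uniformly in $k$, we have $\mathbb E(\nu_k-c)^4=O(n^{-2})$ and $\mathbb E\nu_k^{-2}\le\beta_k^{-2}\,\mathbb E\Gamma_{kk}^{-4}=O(1)$. Use the chain rule and convexity of relative entropy, the bound $x-1-\log x\le(x-1)^2/x$, and Cauchy–Schwarz. They give
$$\mathsf{KL}\big(\mathcal L(u)\,\|\,\mathsf N(0,cI_p)\big)\le\sum_k\mathbb E\frac{(\nu_k-c)^2}{2c\nu_k}=O(1).$$

Let $\tilde u$ be a conditionally independent copy of $u$ given $\mathcal O$, and let $P$ be the law of $(\mathcal O,u,\tilde u)$. Define $P^*$ in the same way, starting from $u\sim\mathsf N(0,cI_p)$. By the chain rule, $\mathsf{KL}(P\|P^*)$ is at most twice the relative entropy just bounded. For every event $E$,
$$P(E)\log\big(1/P^*(E)\big)\le\mathsf{KL}(P\|P^*)+\log2.$$
So convergence in $P^*$-probability implies convergence in $P$-probability.

*Step 4: a law of large numbers.* Put $H=QQ^{\mathsf T}$, $\mathbf V=H\mathbf D$, $\widetilde{\mathbf M}=Q\tilde u$ and $\gamma_n=c/(c+s^2)$. Then $\gamma_n\to\gamma=\rho/r>0$. Under $P^*$ and given $Q$, the four vectors
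$$\mathbf V,\qquad\mathbf D-\mathbf V,\qquad\mathbf M-\gamma_n\mathbf V,\qquad\widetilde{\mathbf M}-\gamma_n\mathbf V$$
are independent centered Gaussians. Their covariances are $(c+s^2)H$, $s^2(I-H)$, $\gamma_ns^2H$ and $\gamma_ns^2H$.

We have $H_{11}\to\kappa$ and $H_{12}\to0$ in probability. Also $\kappa(c+s^2)\to r$ and $(1-\kappa)s^2=1-r$. Hence any two of the exchangeable rows $(V_m,D_m,M_m,\widetilde M_m)$ converge jointly to independent copies of
$$(V_r,\ D_r,\ \gamma V_r+\eta,\ \gamma V_r+\tilde\eta).$$
Here $\eta,\tilde\eta\sim\mathsf N(0,\gamma s^2\kappa)$ are independent of each other and of $(V_r,D_r)$. By Chebyshev's inequality, empirical means of bounded continuous functions of the rows converge in $P^*$-probability. Uniform integrability extends this to continuous functions of quadratic growth. By Step 3, the same limits hold under $P$.

*Step 5: reduction to a Gaussian shift.* Let $\bar g(t,v)=\mathbb E\,g(t,\gamma v+\eta)$. Let $\mathbf g$, $\tilde{\mathbf g}$ and $\bar{\mathbf g}$ be $n^{-1/2}$ times the vectors with entries $g(|D_m|,M_m)$, $g(|D_m|,\widetilde M_m)$ and $\bar g(|D_m|,V_m)$. The vector $\bar{\mathbf g}$ is a function of $\mathcal O$.

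Under (14) and given $\mathcal O$, the law of $\widetilde{\mathbf Y}$ is a mixture of the laws $\mathsf N(\mathbf g,I)$. Its $\chi^2$-divergence from $\mathsf N(\bar{\mathbf g},I)$ has expectation
$$\mathbb E_P\exp\langle\mathbf g-\bar{\mathbf g},\ \tilde{\mathbf g}-\bar{\mathbf g}\rangle-1.$$
The inner product is bounded by $4\|g\|_\infty^2$. By Step 4 it tends to zero in probability, because the two limiting factors are independent and centered given $(V_r,D_r)$. So, up to $o(1)$ in total variation, $\widetilde{\mathbf Y}|\mathcal O\sim\mathsf N(\bar{\mathbf g},I)$ under (14).

Under (6), $\mathcal O$ has the same law, and $\widetilde{\mathbf Y}|\mathcal O$ is normal with mean $(\ell(D_m)/\sqrt n)_m$ and identity covariance. By Step 4, the squared distance between the two means tends in probability to
$$J_g=\mathbb E\big(\ell(D_r)-\bar g(|D_r|,V_r)\big)^2.$$
The log-likelihood ratio is therefore asymptotically $\mathsf N(\mp J_g/2,J_g)$ under the two hypotheses. By the Neyman–Pearson lemma, the averaged power is at most $\Phi(\sqrt{J_g}-z_\alpha)+o(1)$.

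*Step 6: optimizing over $g$.* The map $g\mapsto\bar g$ multiplies each plane wave by a positive constant and rescales its second frequency by $\gamma>0$. Its range therefore contains all real trigonometric polynomials on $\mathbb R^2$, with arbitrary frequencies. These are dense in $L^2$ of any probability measure. Hence $\inf_gJ_g=J(r)$ by (12). The prior does not depend on $g$, so (b) follows.

**Part (c).** Replace $R_m$ by the true density ratio $e^{-2D_mM_m/s^2}$. The summands $\psi_m$ are then i.i.d., and they are centered under the null. So parts (b) and (c) of Lemma A.2 hold for them, and rule (5) is valid. The pair $(D,M)$ converges in law to $(D_\rho,V_\rho)$, and the computation in part (a) gives power $\operatorname{pow}(\rho)$.

Conversely, $M$ is now observed. The Neyman–Pearson lemma applies directly to (14) against (6), with squared distance tending to $\mathbb E(\ell(D_\rho)-g(|D_\rho|,V_\rho))^2$. Its infimum over $g$ is $J(\rho)$. ∎

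### A.7 Proof of Theorem 3.3

**Part (a).** Put $\rho=\sin^2(\pi t/2)$. Let $G\in\mathbb R^{d-2}$, $G_0$ and $Z$ be independent standard normals. For $b\in\mathbb R^{d-2}$ and $\eta>0$, set
$$W=(G,\ b^{\mathsf T}G+\eta G_0),\qquad D=\sqrt\rho\,G_0+\sqrt{1-\rho}\,Z.$$
By Proposition 2.1 this law belongs to $\mathcal G_t$. Since $G_0$ is a function of $W$, the binary label with
$$\mathbb E[Y|X]=\tau\operatorname{sign}D+(1-\tau)\operatorname{sign}G_0$$
has $\Delta=\tau$, and so satisfies $\mathcal H_0$. We have $\mathbb E[\operatorname{sign}G_0|D]=2\Phi(D\tan\frac{\pi t}2)-1$. Hence $(D,Y)$ has the same law under this label as under (7).

For the label (7), $\delta(X)=|\mathbb E[Y|X]|$ depends only on $D\sim\mathsf N(0,1)$. Under every law in $\mathcal G_t$ it therefore has
$$\Delta=\tau+(1-\tau)\,\mathbb E\operatorname{sign}(DG_0)=\tau+(1-\tau)t.$$

Now draw $b\sim\mathsf N(0,I)$. Since $n\le d-2$, the sample matrix $\mathbf G$ has rank $n$. So, given $\mathbf G$, the vector $\mathbf Gb$ is a nondegenerate Gaussian in $\mathbb R^n$. As $\eta\to0$, the effect of adding $\eta\mathbf G_0$ to it vanishes in total variation. In the limit, $\mathbf W$ is independent of $(\mathbf D,\mathbf Y)$ under both labels. The two averaged laws of the data thus have the same limit, and the averaged power is at most $\alpha+o(1)$.

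**Part (b).** Fix $\mu$, $\Sigma$ and the conditional law $(p_x)$. Write $X=\mu+\Sigma^{1/2}G$. For a uniform unit vector $v$ and $\eta>0$, consider the perturbed feature law with $G\sim\mathsf N(0,I-(1-\eta)vv^{\mathsf T})$.

Put $l(x)=v^{\mathsf T}\Sigma^{-1/2}(x-\mu)$. Define $\tilde p_x$ to be $p_x$ if $|l(x)|<|l(x')|$, to be $p_{x'}$ if the reverse holds, and to be their average otherwise. Then $\tilde p_x=\tilde p_{x'}$, so $\tilde p$ satisfies $\mathcal H_0$. At $\eta=0$, for almost every $v$, we have $l(X)=0\ne l(X')$ almost surely. Hence $\mathbb P(\tilde p_X=p_X)\to1$ as $\eta\to0$.

After averaging over $v$, the sample matrix $\mathbf G$ is invariant under orthogonal maps acting on the right. Its conditional law given $\mathbf G\mathbf G^{\mathsf T}$ is therefore the same as under the true feature law. As $\eta\to0$, the $n\times n$ matrix $\mathbf G\mathbf G^{\mathsf T}$ converges in total variation to a Wishart matrix with $d-1$ degrees of freedom. Under the true law it is Wishart with $d$ degrees of freedom.

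Let $P_0$ be the limiting law of the data and $P_1$ the true law. Then $P_0(\text{accept})\ge1-\alpha$, and $L=\mathrm dP_1/\mathrm dP_0$ is proportional to $\det(\mathbf G\mathbf G^{\mathsf T})^{1/2}$. Under $P_0$, this square root is a product of independent variables $\chi_k$ with $d-n\le k\le d-1$. We use $\mathbb E\chi_k^{-1}=1/\mathbb E\chi_{k-1}$ and Cauchy–Schwarz to obtain
$$(1-\alpha)^2\le P_1(\text{accept})\,\mathbb E_0L^{-1},\qquad\mathbb E_0L^{-1}=\prod_{k=d-n}^{d-1}\frac{\mathbb E\chi_k}{\mathbb E\chi_{k-1}}=\frac{\mathbb E\chi_{d-1}}{\mathbb E\chi_{d-n-1}}.$$
The bounds $\sqrt{k-1}\le\mathbb E\chi_k\le\sqrt k$ give the result. ∎
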